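# Randomized step lengths give the Gauss–Newton method local R-order above two at smooth regular zeros

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Wang modified the Gauss–Newton matrix by a rank-one term $J_k^{\mathrm T}F_ka_k^{\mathrm T}$, proved quadratic convergence, and asked for the best vector $a_k$. Their modification changes only the length of the Gauss–Newton step. We show that this freedom suffices to pass order two in every dimension $n$. We give a randomized rule for $a_k$ that uses only the function values and Jacobians at the iterates. Near any zero where the Jacobian has full column rank and the second derivative is Lipschitz continuous, the method converges almost surely with R-order at least $2+c\,n^{-4}4^{-n}$, where $c>0$ is an absolute constant. No genericity or general position hypothesis is needed. We also show that no method with one function and Jacobian evaluation per iteration can guarantee R-order above $2+2^{1-n}$, even for analytic systems. Thus the best local R-order that a possibly randomized choice of $a_k$ can guarantee is $2+2^{-\Theta(n)}$. These results count evaluations, not arithmetic operations.

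**Key words:** Rational approximation model, Gauss–Newton method, step length, methods with memory, order of convergence

## 1. Introduction

This paper concerns the system

$$F(x)=0, \tag{1.1}$$

where $F:D\subset\mathbb R^n\to\mathbb R^m$ and $m\ge n$, near a zero $x_*$ at which the Jacobian $J$ has rank $n$. We write $F_k=F(x_k)$, $J_k=J(x_k)$ and $J^+=(J^{\mathrm T}J)^{-1}J^{\mathrm T}$. Vector norms are Euclidean. The R-order of a sequence $x_k\to x_*$ is

$$\liminf_{k\to\infty}\big|\log\|x_k-x_*\|\big|^{1/k},$$

with the value $\infty$ in case of finite termination.

The classical Gauss–Newton iteration is

$$x_{k+1}=x_k+d_k,\qquad d_k=-J_k^+F_k. \tag{1.2}$$

It is Newton's method when $m=n$, and it converges quadratically [7]. In [12], Saheya et al. replaced the linear model of $F$ by the rational model

$$F_k+\frac{J_k(x-x_k)}{1+a_k^{\mathrm T}(x-x_k)},$$

which is related to Davidon's collinear scalings [6]. In [14], Wang and Wang applied this model to least squares and obtained

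$$x_{k+1}=x_k-\big(J_k^{\mathrm T}J_k+J_k^{\mathrm T}F_ka_k^{\mathrm T}\big)^{-1}J_k^{\mathrm T}F_k. \tag{1.3}$$

They computed $a_k$ from the preceding iterate and proved order two, the same as for (1.2). They left the best choice of $a_k$ as an open question.

For $n=1$ the benefit of earlier data is well understood. In [3], the optimal order with values and first derivatives was shown to be three for smooth functions. The situation for systems is different. In [16], Woźniakowski showed that for $n\ge2$, under his worst-case definition of the order of a stationary iteration, earlier points do not improve on the interpolatory iteration without memory. In [13], earlier function values were used to build tensor models, whose steps leave the Newton direction. In [15], higher derivatives were approximated by secant updates, with convergence under assumptions on the steps. Recent bounds on the order of methods without memory appear in [4, 5]. For gradient descent, step lengths alone are known to give acceleration [1]. We know of no published step length rule for (1.2) that guarantees order above two on smooth systems in any dimension $n\ge2$.

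We construct such a rule for every $n$. Let $p_n$ be the supremum of the R-orders that a possibly randomized rule for $a_k$, using only $F$ and $J$ at the iterates, guarantees almost surely. The guarantee must hold for every system with Lipschitz second derivative and every starting point close enough to a zero with full column rank. Our result is

$$2+c\,n^{-4}4^{-n}\le p_n\le 2+2^{1-n}. \tag{1.4}$$

The lower bound is the main theorem. The upper bound shows that an exponentially small gain is all that can be had.

Section 2 describes the method, and Section 3 proves the lower bound in (1.4). Section 4 proves the upper bound. Sections 5 and 6 discuss the results and the remaining questions.

## 2. Description of the new Gauss–Newton-like method

Since $J_k^{\mathrm T}F_k=-J_k^{\mathrm T}J_kd_k$, the matrix in (1.3) equals $J_k^{\mathrm T}J_k(I-d_ka_k^{\mathrm T})$. Hence (1.3) is

$$x_{k+1}=x_k+t_kd_k,\qquad t_k=\frac1{1-a_k^{\mathrm T}d_k}. \tag{2.1}$$

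Conversely, if $d_k\ne0$, any $t_k\ne0$ is obtained from

$$a_k=\Big(1-\frac1{t_k}\Big)\frac{d_k}{\|d_k\|^2}. \tag{2.2}$$

It is therefore enough to prescribe the step lengths.

Put

$$B=\tfrac12J(x_*)^+F''(x_*),\qquad Q(u)=B(u,u).$$

A step of length $1-\sigma$, with $\sigma$ small, changes an error $u$ into approximately $Q(u)+\sigma u$. This leads to the polynomial recursion

$$X_0=u,\qquad X_{j+1}=Q(X_j)+\sigma_jX_j,\quad j=0,\dots,n-1. \tag{2.3}$$

We write $X_j=X_j(u;\sigma)$, and we write $\hat X_j$ when $B$ is replaced by another symmetric bilinear map $\hat B$. For $K\ge0$ let

$$\Sigma_K=\{\sigma\in\mathbb R^n:\ |\sigma_j|\le K^{2^j},\ j=0,\dots,n-1\}.$$

We would like to estimate $B$ and then choose $\sigma$ so that $X_n=0$. There are two obstacles. The required $\sigma$ may be so large that it destroys the quadratic convergence of the intermediate steps. Also, the Jacobians reveal $B$ only along the directions already visited, and we cannot choose these directions freely. A random number of randomly perturbed steps removes both obstacles.

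The method works in cycles, and the iterates are numbered from zero within each cycle. The absolute integer constant $c_0$ is fixed in Section 3. All random draws are independent.

**Algorithm 2.1**

**Step 0.** Choose $x_0$ and set $N=c_0n^4$.

**Step 1.** Set $\varepsilon=\|d_0\|$, and stop if $\varepsilon=0$. Put $\eta_j=\varepsilon^{2^j}$. Draw $w$ uniformly from $\{1,\dots,N\}$, and set $\eta=\eta_w$ and $v=w+n$.

**Step 2.** For $j=0,\dots,v-1$, draw $\tau_j$ uniformly from $[-1,1]$ and set
$$x_{j+1}=x_j+(1-\tau_j\eta_j)d_j.$$

**Step 3.** Put $\hat y_j=-d_j/\eta_j$. Find the symmetric bilinear map $\hat B$ that minimizes, in Frobenius norms,
$$\sum_{j=w}^{v-1}\Big\|\hat B(\hat y_j,\cdot)-\frac{J_v^+(J_j-J_v)}{2\eta_j}\Big\|^2+\eta^2\|\hat B\|^2 .$$

**Step 4.** Put $K=\eta^{-2^{-n}/20}$. Let $\sigma$ be the lexicographically first minimizer of $\|\hat X_n(\hat y_v;\sigma)\|$ over $\Sigma_K$.

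**Step 5.** For $j=0,\dots,n-1$, set
$$x_{v+j+1}=x_{v+j}+(1-\sigma_j\eta_{v+j})d_{v+j}.$$

**Step 6.** Rename $x_{v+n}$ as $x_0$ and go to Step 1.

Every step has the form (1.3), with $a_k$ given by (2.2). Like (1.2), the algorithm evaluates $F$ and $J$ once at each iterate and nowhere else. It needs no constants of the problem other than $n$.

## 3. Convergence analysis

**Assumption 3.1** *The point $x_*$ is interior to $D$, $F(x_*)=0$, and $J(x_*)$ has rank $n$. Near $x_*$, the function $F$ has a Lipschitz continuous second derivative.*

We take $x_*=0$. The letter $C$ denotes constants that depend only on $F$ and $n$. A *form* is a homogeneous real polynomial on $\mathbb R^n$. For a polynomial $p$, let $\|p\|_c$ be the largest absolute value of its coefficients.

We use two results from real algebraic geometry.

**Lemma 3.1** [2, Theorem 14.16] *Let a subset of $\mathbb R^{n+1}\times\mathbb R^n$ be defined by finitely many polynomial equations and inequalities of degree at most $d$, where $d\ge2$. Its projection to $\mathbb R^{n+1}$ is a Boolean combination of sign conditions on finitely many polynomials of degree at most $d^{O(n)}$, with an absolute implied constant.*

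**Lemma 3.2** [8] *Let $P_1,\dots,P_l$ be polynomials on $\mathbb R^n$ of degree at most $\Delta$, with nonempty common real zero set $Z$. On each bounded set, $\operatorname{dist}(y,Z)^{\theta}$ is at most a constant times $\max_i|P_i(y)|$, where $\theta=(6\Delta)^n$.*

The next two lemmas concern the recursion (2.3). The first uses a parity argument of Borsuk–Ulam type on a product of spheres; compare [11].

**Lemma 3.3** *For every $u\in\mathbb R^n$ there is $\sigma\in\mathbb R^n$ with $X_n(u;\sigma)=0$.*

**Proof** For a point $(\alpha_j,\beta_j)_{j=0}^{n-1}$ of the torus $(S^1)^n$, define
$$z_0=u,\qquad z_{j+1}=\alpha_jQ(z_j)+\beta_jz_j .$$
Let $g_j$ change the signs of $\alpha_j$ and $\beta_j$, and also that of $\beta_{j+1}$ if $j<n-1$. These commuting involutions generate a group of order $2^n$. The action is free, because a product whose smallest index is $j$ acts antipodally on circle $j$.

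Since $Q$ is even, $g_j$ leaves $z_n$ unchanged for $j<n-1$, while $g_{n-1}$ changes its sign. Thus $z_n$ is a section of a rank $n$ vector bundle over the quotient, which is a closed $n$-manifold.

The recursion $z'_0=0$, $z'_{j+1}=\alpha_je_{j+1}+\beta_jz'_j$, with the standard basis $e_1,\dots,e_n$, gives another section of this bundle. It vanishes exactly when all $\alpha_j=0$, and these $2^n$ points form one orbit. There its derivative with respect to $\alpha$ is diagonal with entries $\pm1$. The mod 2 Euler number of the bundle is therefore one, so every continuous section has a zero [9]. In particular $z_n=0$ at some point of the torus.

Suppose that $z_j=\lambda X$, where $\lambda\ne0$ and $X$ is obtained from $u$ by at most $j$ steps of (2.3). If $\alpha_j=0$, then $z_{j+1}=\pm\lambda X$. Otherwise
$$z_{j+1}=\alpha_j\lambda^2\Big(Q(X)+\frac{\beta_j}{\alpha_j\lambda}X\Big).$$
By induction, zero is reached in at most $n$ steps of (2.3). Further steps leave it fixed. □

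The recursion has the scaling property

$$X_j\big(\lambda u;(\lambda^{2^i}\sigma_i)_i\big)=\lambda^{2^j}X_j(u;\sigma). \tag{3.1}$$

Consider the exterior products
$$V_r(u;\sigma)=X_0\wedge\dots\wedge X_{r-1},\qquad 1\le r\le n+1,$$
so that $V_1=u$ and $V_{n+1}=0$. We regard their components as polynomials in $\sigma$. By (3.1), the coefficients are forms in $u$, of degree at most $2^n$.

Let $\kappa(u)$ be the least $K\ge0$ such that $X_n(u;\sigma)=0$ for some $\sigma\in\Sigma_K$. It exists by Lemma 3.3 and compactness.

**Lemma 3.4** *There are an integer $\Delta=2^{O(n^2)}$, depending only on $n$, and a finite set $\mathcal P$ of nonzero forms of degree at most $\Delta$ with the following properties. The set $\mathcal P$ contains $1$ and all nonzero coefficients of $V_1,\dots,V_n$. On each bounded set, $\kappa(u)$ is at most a constant times $1/\mu(u)$, where*
$$\mu(u)=\min\{|P(u)|:\ P\in\mathcal P,\ P(u)\ne0\}.$$

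**Proof** The set $\{(u,K):K\ge\kappa(u)\}$ is the projection of a set defined by polynomials of degree at most $2^n$. By Lemma 3.1, it is described by the signs of finitely many polynomials $R(u,K)$ of degree $2^{O(n^2)}$. Split each $R$ into homogeneous components $R_e$, and expand these in powers of $K$. Put the nonzero coefficients, which are forms in $u$, into $\mathcal P$, together with the forms named in the statement.

Fix $u$. For $\lambda>0$ we have $\kappa(\lambda u)=\lambda\kappa(u)$. The signs cannot all be constant near the endpoint of the half-line $[\kappa(\lambda u),\infty)$. So some $R$ satisfies $R(\lambda u,\lambda\kappa(u))=0$ and $R(\lambda u,\cdot)\not\equiv0$.

One $R$ does this for infinitely many $\lambda$. Hence all its components satisfy $R_e(u,\kappa(u))=0$, and at least one $R_e(u,\cdot)$ is not the zero polynomial. Its leading nonzero coefficient has absolute value at least $\mu(u)$. Cauchy's bound for the roots of a polynomial, together with $\mu(u)\le1$, gives the claim. □

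We now fix the constants. Let $\theta=(6\Delta)^n$ and $\rho=(n+1)\Delta^n$. Let $h$ be the least integer such that
$$h\ge2n+6,\qquad 2^h\ge2\theta+2\rho+1,$$
and put $s=2^{-h}$. Since $h=O(n^3)$, we can choose the absolute constant $c_0$ so that $N\ge16nh$.

Consider one cycle. All statements below hold for $\varepsilon$ below a threshold that depends only on $F$. The notation $A\lesssim A'$ means $A\le C(\log(1/\varepsilon))^CA'$, and $o(1)$ refers to $\varepsilon\to0$, uniformly in the starting point. Every induction has length bounded in terms of $n$, so these constants may accumulate.

Taylor's formula gives
$$x-J(x)^+F(x)=J(x)^+\big(J(x)x-F(x)\big)=Q(x)+O(\|x\|^3).$$
Put $y_j=x_j/\eta_j$, so that $\frac12\le\|y_0\|\le2$. A step of length $1-\tau\eta_j$, with $|\tau|\eta_j\le1$, from a point near zero gives

$$y_{j+1}=Q(y_j)+\tau y_j+O\big(\eta_j(\|y_j\|^3+|\tau|\,\|y_j\|^2)\big). \tag{3.2}$$

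For the analysis, continue Step 2 up to index $N+h$. From now on $y_0,\dots,y_{N+h}$ denotes this extended run. It is independent of $w$, and it agrees with the algorithm up to index $v$. By (3.2),

$$\|y_i\|\le C,\qquad \hat y_i=y_i+O(\eta_i),\qquad y_{i+l}=X_l(y_i;\tau_i,\tau_{i+1},\dots)+O(\eta_i)\quad(l\le n). \tag{3.3}$$

**Lemma 3.5** *(a) Let $p$ be a polynomial of degree at most $C$ in at most $n$ variables, whose coefficients are determined by $\tau_0,\dots,\tau_{i-1}$. With probability $1-o(1)$,*
$$\|p\|_c\lesssim|p(\tau_i,\tau_{i+1},\dots)|.$$

*(b) Let $P$ be a fixed form. With probability $1-o(1)$,*

$$|P(y_i)|\lesssim|P(y_j)|\qquad\text{for all }0\le i\le j\le N+h. \tag{3.4}$$

**Proof** The zero set of a nonzero polynomial has measure zero. By compactness of $\{\|p\|_c=1\}$, the probability that $|p|<\lambda\|p\|_c$ at a uniform point of the cube tends to zero with $\lambda$, uniformly in $p$. Taking $\lambda=1/\log(1/\varepsilon)$ proves (a).

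For (b), let $e$ be the degree of $P$, and consider
$$p(\tau)=P\big(\eta_j^{-2}(x_j+(1-\tau\eta_j)d_j)\big).$$
This is exactly a polynomial of degree at most $e$, with
$$p(\tau_j)=P(y_{j+1}),\qquad p(1/\eta_j)=\eta_j^{-e}P(y_j).$$
The second identity gives $|P(y_j)|\le(e+1)\|p\|_c$. Now apply (a) for each $j$. □

We shall apply Lemma 3.5 to at most $C$ polynomials, counting those needed for all $N$ possible values of $w$. Let $\mathcal E$ be the event that all these conclusions hold. It is independent of $w$ and has probability $1-o(1)$.

Call $P\in\mathcal P$ *small at time $j$* if $|P(y_j)|\le\eta_j$. On $\mathcal E$, a form that is not small at some time is never small later, by (3.4). Call $j$ *critical* if some $P\in\mathcal P$ is small at time $j$ but not at time $j+1$. Call $w$ *good* if $w\ge h$ and $[w-h,w+h)$ contains no critical time.

The following lemma is the key step. Although $\mathcal P$ may be huge, the critical times fall into only $n$ short intervals. The proof uses a weak form of Perron's theorem on algebraic dependence [10].

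**Lemma 3.6** *On $\mathcal E$, at least $3N/4$ of the values $w\in\{1,\dots,N\}$ are good.*

**Proof** Take any $P_1,\dots,P_{n+1}\in\mathcal P$. Since
$$\binom{\rho+n+1}{n+1}>\Delta^n\binom{\rho+n}{n}\ge\binom{\rho\Delta+n}{n},$$
there is a nonzero polynomial $R_{n+1}(\zeta_1,\dots,\zeta_{n+1})$ of degree at most $\rho$ with $R_{n+1}(P_1,\dots,P_{n+1})\equiv0$. By passing to a component, we may take it weighted homogeneous with weights $\deg P_i$. For $i=n+1,\dots,1$, write
$$R_i=\zeta_i^{m_i}S_i,\quad \zeta_i\nmid S_i,\qquad R_{i-1}=S_i|_{\zeta_i=0}.$$
Then $m_i\le\rho$, and $R_0$ is a nonzero constant. Substituting the $P_l$ for the $\zeta_l$ turns $R_i$ and $S_i$ into forms $\bar R_i$ and $\bar S_i$. We fix these forms for every tuple in advance, and we include (3.4) for all of them in $\mathcal E$.

Suppose that $j_1<\dots<j_{n+1}$ are critical times with $j_{i+1}\ge j_i+h$. Choose $P_i$ small at $j_i$ but not at $j_i+1$. We show by downward induction that

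$$|\bar R_{i-1}(y_{j_i})|\lesssim\eta_{j_i}. \tag{3.5}$$

First, $|\bar R_i(y_{j_i+1})|\lesssim\eta_{j_i}^{2^h}$. For $i=n+1$ this holds because $\bar R_{n+1}\equiv0$. For $i\le n$ it follows from the induction hypothesis and (3.4). Since $|P_i(y_{j_i+1})|>\eta_{j_i}^2$, we obtain
$$|\bar S_i(y_{j_i})|\lesssim|\bar S_i(y_{j_i+1})|\lesssim\eta_{j_i}^{2^h-2\rho}\le\eta_{j_i}.$$
The difference $\bar S_i-\bar R_{i-1}$ is a polynomial multiple of $P_i$, and $|P_i(y_{j_i})|\le\eta_{j_i}$. This proves (3.5).

For $i=1$, (3.5) says $|R_0|\lesssim\varepsilon$, which is false for small $\varepsilon$. So no such times exist, and a greedy selection covers all critical times by at most $n$ intervals $[j,j+h)$. Each interval excludes at most $3h$ values of $w$. Hence at most $h+3nh\le N/4$ values are not good. □

Suppose that $\mathcal E$ holds and $w$ is good. Each $P\in\mathcal P$ is then either small at time $w+h$ or not small at time $w-h$. By (3.4), it satisfies accordingly one of

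$$|P(y_i)|\lesssim\eta^{2^h}\quad\text{for all }i\in[w,w+2n], \tag{3.6}$$

$$|P(y_i)|\gtrsim\eta^{s}\quad\text{for all }i\in[w,w+2n]. \tag{3.7}$$

Put $E=\hat B-B$ and $\Lambda=K^{2^n}=\eta^{-1/20}$. The error $E$ need not be small. We show that it is small in all the directions that Step 4 can use.

**Lemma 3.7** *On $\mathcal E$, if $w$ is good, then $\|E\|\le C$ and*
$$\|E(X_j(y_v;\sigma),\cdot)\|\lesssim\Lambda\eta^{9/10}\qquad(\sigma\in\Sigma_K,\ 0\le j<n).$$

**Proof** For $w\le i<v$ we have $\|x_v\|\le C\eta_i^2$. Taylor's formula therefore gives
$$\frac{J_v^+(J_i-J_v)}{2\eta_i}=B(\hat y_i,\cdot)+O(\eta).$$
The objective in Step 3 is thus $O(\eta^2)$ at $B$, and hence also at $\hat B$. It follows that

$$\|E\|\le C,\qquad \|E(y_i,\cdot)\|\le C\eta\quad(w\le i<v). \tag{3.8}$$

Let $r$ be the largest index such that some coefficient of $V_r$ satisfies (3.7). Some coordinate of $y_0$ is not small, and $V_{n+1}=0$, so $1\le r\le n$. Apply Lemma 3.5(a) to the components of $V_r(y_i;\cdot)$, and apply (3.6) to the coefficients of $V_{r+1}$. With (3.3), this gives
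$$\|y_i\wedge\dots\wedge y_{i+r-1}\|\gtrsim\eta^s,\qquad \|y_i\wedge\dots\wedge y_{i+r}\|\lesssim\eta$$
whenever $w\le i$ and $i+r<w+2n$.

Consequently $y_{i+r}$ lies within distance $\lesssim\eta^{1-s}$ of the span of the preceding $r$ vectors. By Cramer's rule, the coefficients of its projection are $\lesssim\eta^{-s}$. Therefore
$$\|E(y_{i+r},\cdot)\|\lesssim\eta^{-s}\Big(\eta+\max_{0\le l<r}\|E(y_{i+l},\cdot)\|\Big).$$
Starting from (3.8) and using this at most $n$ times, we find
$$\|E(y_{v+j},\cdot)\|\lesssim\eta^{1-ns}\le\eta^{9/10}\qquad(0\le j<n).$$

The entries of $E(X_j(y_v;\sigma),\cdot)$ are polynomials in $\sigma$, and their coefficients are determined by $\tau_0,\dots,\tau_{v-1}$. By (3.3) and the last bound, they are $\lesssim\eta^{9/10}$ at $\sigma=(\tau_v,\tau_{v+1},\dots)$. By Lemma 3.5(a), all their coefficients are $\lesssim\eta^{9/10}$. By (3.1), every monomial that occurs is at most $K^{2^j}\le\Lambda$ in absolute value on $\Sigma_K$. □

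**Lemma 3.8** *Let $\varepsilon'$ be the value of $\varepsilon$ in the next cycle. For every outcome, all iterates of the present cycle have norm at most $C\varepsilon$, all step lengths lie within $\varepsilon$ of $1$, and*

$$\varepsilon'\le\eta^{4^n-1/10}. \tag{3.9}$$

*With probability at least $1/2$,*

$$\varepsilon'\le\eta^{4^n+1/2}. \tag{3.10}$$

**Proof** Let $\tilde y_j=x_{v+j}/\eta_{v+j}$ be the scaled iterates of Step 5, so that $\tilde y_0=y_v$. We have
$$\eta_{v+j}K^{3\cdot2^j}=(\eta^{2^n}K^3)^{2^j}\le\eta.$$
Hence (3.2) gives, by induction,

$$\|\tilde y_j\|\le CK^{2^j},\qquad \tilde y_{j+1}=Q(\tilde y_j)+\sigma_j\tilde y_j+O(\eta). \tag{3.11}$$

Together with (3.3), this proves the bounds on the iterates and the step lengths. Moreover,

$$\varepsilon'\le2\|x_{v+n}\|=2\eta^{4^n}\|\tilde y_n\|, \tag{3.12}$$

and $\|\tilde y_n\|\le C\Lambda$ yields (3.9).

By Lemma 3.6, the probability that $\mathcal E$ holds and $w$ is good is at least $\frac34-o(1)\ge\frac12$. We assume this from now on and prove (3.10).

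For bounded initial vectors and controls in $\Sigma_K$, both $X_j$ and $\hat X_j$ are at most $CK^{2^j}$ in norm. To compare trajectories we use the elementary implication

$$\delta_0\le\delta,\quad \delta_{j+1}\le CK^{2^j}(\delta_j+\delta)\quad\Longrightarrow\quad\delta_n\le C\Lambda\delta. \tag{3.13}$$

*A suitable control exists.* The forms that satisfy (3.6) have positive degree, so they have a common zero. By Lemma 3.2 and $2^h\ge2\theta$, they all vanish at some point $u$ with $\|u-y_v\|\le\eta$. If there are no such forms, take $u=y_v$. The other forms of $\mathcal P$ are $\gtrsim\eta^s$ in absolute value at $u$, by (3.7).

Lemma 3.4 gives $\kappa(u)\lesssim\eta^{-s}$. Since $s<2^{-n}/20$, we get $\kappa(u)\le K$. So $X_n(u;\sigma^*)=0$ for some $\sigma^*\in\Sigma_K$, and (3.13) gives

$$\|X_n(y_v;\sigma^*)\|\le C\Lambda\eta. \tag{3.14}$$

*The model is accurate for every control.* Let $\sigma'\in\Sigma_K$, $X_j=X_j(y_v;\sigma')$ and $\hat X_j=\hat X_j(\hat y_v;\sigma')$. Then
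$$\hat X_{j+1}-X_{j+1}=\hat B(\hat X_j+X_j,\hat X_j-X_j)+\sigma'_j(\hat X_j-X_j)+E(X_j,X_j).$$
Lemma 3.7 and (3.13) give

$$\|\hat X_n(\hat y_v;\sigma')-X_n(y_v;\sigma')\|\lesssim\Lambda^2\eta^{9/10}=\eta^{4/5}. \tag{3.15}$$

*The computed control succeeds.* By (3.14) and (3.15), the minimum in Step 4 is $\lesssim\eta^{4/5}$. Applying (3.15) to the minimizer $\sigma$ gives $\|X_n(y_v;\sigma)\|\lesssim\eta^{4/5}$. By (3.11) and (3.13), $\|\tilde y_n-X_n(y_v;\sigma)\|\le C\Lambda\eta$. Hence $\|\tilde y_n\|\lesssim\eta^{4/5}$, and (3.12) yields (3.10). □

**Theorem 3.9** *There is an absolute constant $c>0$ with the following property. Under Assumption 3.1, there is a neighborhood of $x_*$ such that, from every starting point in it, Algorithm 2.1 is well defined and converges to $x_*$ for every outcome of its random choices. Almost surely, its R-order is at least*
$$2+\frac{4^{-n}}{3(N+2n)}\ \ge\ 2+c\,n^{-4}4^{-n}.$$

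**Proof** By (3.9), $\varepsilon'\le\varepsilon^2$. So Lemma 3.8 applies to every cycle if it applies to the first, and the iterates converge. We may assume that the algorithm does not stop.

Put $q=4^{-n}$. A cycle has $w+2n\le N+2n$ steps, and
$$\log(1/\varepsilon')\ge2^{w+2n}(1+\chi q)\log(1/\varepsilon),$$
where $\chi=\frac12$ if (3.10) holds and $\chi=-\frac1{10}$ otherwise.

Given the earlier cycles, (3.10) has probability at least $\frac12$. By the strong law for bounded martingale differences, the cycles in which it holds almost surely have lower density at least $\frac12$. Also, for $q\le\frac14$,
$$\tfrac12\log(1+q/2)+\tfrac12\log(1-q/10)\ge q/6 .$$

Let $k_l$ be the total number of steps in the first $l$ cycles, and let $\varepsilon_l$ be the value of $\varepsilon$ after them. Since $k_l\le l(N+2n)$, almost surely
$$\liminf_{l\to\infty}\frac{\log\log(1/\varepsilon_l)}{k_l}\ge\log2+\frac{q}{6(N+2n)} .$$
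The cycles have bounded length, and all errors in cycle $l+1$ are at most $C\varepsilon_l$. So the R-order of the whole sequence is at least $2\exp\big(q/(6(N+2n))\big)$, which implies the claim. □

## 4. An upper bound for the order

The next theorem applies to all methods with the same information, whether or not they follow the Gauss–Newton direction. For $n=1$ it gives the bound three of Brent, Winograd and Wolfe [3]. As in their argument, we perturb $F$ by a polynomial that the earlier evaluations cannot detect.

**Theorem 4.1** *Consider a method that chooses $x_k$ in the unit ball of $\mathbb R^n$ as a Borel function of $x_0$, a random seed, and the values $F_j,J_j$ for $j<k$. There is a real analytic map $F$ from this ball to $\mathbb R^n$, with $\|J-I\|\le\frac1{10}$ and exactly one zero, that has the following property. For almost every $x_0$, the probability of convergence to the zero with R-order above $2+2^{1-n}$ is zero.*

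**Proof** Let the vectors $\xi_\alpha$, indexed by multi-indices, be independent and uniform in $[-1,1]^n$. Put
$$F(x)=x+\frac1{20\sqrt n}\sum_\alpha(4n)^{-|\alpha|}\xi_\alpha x^\alpha .$$
On the unit ball, $\|F(x)-x\|\le\frac1{10}$ and $\|J(x)-I\|\le\frac1{10}$. So $F$ has exactly one zero $z$ there. In this proof $C$ depends only on $n$.

Fix $x_0$, the seed, and $q>2+2^{1-n}$. Then
$$\beta=1-\frac2{q-q^{1-n}}>0.$$
Choose measurably an affine function $\ell_k$, with unit gradient $\nu_k$, that vanishes at $x_k,\dots,x_{k-n+1}$. Points with negative index are omitted. Define
$$g_k=\prod_{i\ge0,\ k-1-in\ge0}\ell_{k-1-in}^{\,2}.$$
This nonnegative polynomial has degree at most $2k$. It vanishes together with its gradient at $x_0,\dots,x_{k-1}$.

For $0<\delta<1$ put $\delta_k=\delta^{q^k}$. Let $A_k$ be the event that $k$ is the first index with $|\ell_k(z)|<\delta_k$. On $A_k$,
$$g_k(z)\ge\delta^{2q^{k-1}/(1-q^{-n})}=\delta_k^{1-\beta}.$$

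Condition on all $\xi_\alpha$ with $|\alpha|>2k$. The remaining coefficients are uniform in a cube of dimension at most $C^{k+1}$. The data at $x_0,\dots,x_{k-1}$ are values of affine functionals of these coefficients, and each functional is determined by the earlier values. By successive conditioning, the law of the coefficients given the data is uniform on an affine slice of the cube.

On this slice $g_k$ and $\ell_k$ are fixed. The slice is a union of parallel segments of the form $F+\lambda g_k\nu_k$, and $\lambda$ is conditionally uniform on each of them. Along such a segment,
$$\frac{d}{d\lambda}\ell_k(z)=-g_k(z)\,\nu_k^{\mathrm T}J(z)^{-1}\nu_k\le-\tfrac12g_k(z).$$
Thus $\ell_k(z)$ is monotone, and the values of $\lambda$ for which $A_k$ occurs have measure at most $4\delta_k^\beta$.

Except with probability $C^{k+1}\delta_k^{\beta/2}$, the coefficient vector is at distance at least $\delta_k^{\beta/2}$ from the boundary of the cube. A unit change of $\lambda$ changes each coefficient by at most $C^{k+1}$. So the segment through such a vector has $\lambda$-length at least $C^{-k-1}\delta_k^{\beta/2}$. After enlarging $C$, we obtain
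$$\Pr(A_k)\le C^{k+1}\delta^{\beta q^k/2}.$$

The sum over $k$ tends to zero as $\delta\to0$. Hence almost surely there is $\delta>0$ such that
$$\|x_k-z\|\ge|\ell_k(z)|\ge\delta^{q^k}\qquad\text{for all }k.$$
This excludes R-order above $q$. Let $q$ decrease to $2+2^{1-n}$ along a sequence. Fubini's theorem, applied to $F$, $x_0$ and the seed, completes the proof. □

**Corollary 4.2** *For every $n\ge1$, the best local R-order $p_n$ that a possibly randomized rule for $a_k$ guarantees almost surely under Assumption 3.1 satisfies (1.4). In particular, $p_n>2$, and $p_n=2+2^{-\Theta(n)}$ as $n\to\infty$.*

**Proof** Theorem 3.9 and (2.2) give the lower bound. The map in Theorem 4.1 satisfies Assumption 3.1, and the starting points described there come arbitrarily close to its zero. This gives the upper bound. □

## 5. Results and discussion

1. The order two proved in [14] is not the limit of the rational model. In every dimension, a suitable randomized choice of $a_k$ gives a strictly higher R-order with the same evaluations. Our theorem requires a Lipschitz second derivative, whereas [14] requires a continuous one.

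2. The second derivative at the zero may be degenerate in any way, and the steps need not span $\mathbb R^n$. Lemmas 3.6 and 3.7 take the place of the general position hypotheses that are usual for multivariate methods with memory.

3. The gain is in R-order and accumulates over cycles. We do not claim that each step is superquadratic. There is no conflict with [16], which uses a different notion of order for stationary iterations.

4. The results concern the number of evaluations in exact arithmetic. Step 4 is a global polynomial minimization in $n$ variables, and the neighborhood given by the proof may be very small. We make no claim of practical efficiency and report no numerical experiments.

## 6. Conclusion

For zeros with full column rank and Lipschitz second derivative, we have shown that randomized step lengths alone make the Gauss–Newton method locally superquadratic in R-order. The best order that the family (1.3) can guarantee is $2+2^{-\Theta(n)}$. In terms of local order, this answers the question of the best $a_k$ in [14] up to the constant in the exponent.

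Two questions remain open. The first is where $p_n-2$ lies between the rates $4^{-n}$ and $2^{-n}$. The second is whether a deterministic rule, or one with polynomial arithmetic cost, attains a bound of the same kind.
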